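\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title*{A lower bound in the multivariate CLT for weighted sums, sharp up to a power of the logarithm of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A lower bound in the CLT for weighted sums}
\institute{}
\maketitle

\abstract{We study normal approximation over convex sets for weighted sums of i.i.d. centered random vectors in $\R^k$ with unit covariance matrix and finite fourth moment. For each such law, the error for typical weights is, as $n\to\infty$, equal to $(\|\kappa_3\|+\|\kappa_4\|)/n$ up to a factor polylogarithmic in $k$. Here $\|\kappa_\nu\|$ is the Hilbert--Schmidt norm of the cumulant tensor of order $\nu$. For the best weights it is $\|\kappa_4\|/n$ in the same sense. Analogous results hold at all higher orders when more moments exist and are Gaussian. The lower bounds come from a geometric theorem: the Gaussian integral of any polynomial of bounded degree over a suitable convex set is at least its $L^2$ norm divided by a power of the logarithm of the dimension.}

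\section{Introduction and Main Results}

Consider independent random vectors $X_1,\dots,X_n$ in $\R^k$, each centered and with unit covariance matrix. Let $Z$ be a standard normal vector in $\R^k$, let $\Phi$ be its law, and let $\mathfrak B$ be the class of convex Borel sets. For $\theta$ on the unit sphere $S^{n-1}$ put
$$
\Delta(\theta)=\sup_{B\in\mathfrak B}\Big|P\Big(\sum_{j=1}^n\theta_jX_j\in B\Big)-\Phi(B)\Big|.
$$

For equal weights and bounded third moments, $\Delta(\theta)=O(n^{-1/2})$ by Sazonov's theorem \cite{S68}. Bentkus \cite{Be} proved this Lyapunov-type bound with a constant of order $k^{1/4}$. Recently Ling \cite{Li} and Zhilova \cite{Zh} obtained it with an absolute constant.

Typical weights do better. Let $\lambda_{n-1}$ be the uniform probability measure on $S^{n-1}$, and set
$$
\Delta_n(\rho)=\inf\big\{t\ge0:\lambda_{n-1}\{\theta:\Delta(\theta)>t\}\le\rho\big\},\qquad
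\Delta_n^{\min}=\inf_{\theta\in S^{n-1}}\Delta(\theta).
$$
Klartag and Sodin \cite{KS} for $k=1$, and Ayvazyan and Ulyanov \cite{AU} for all $k$, showed that for $0<\rho\le1/2$
\begin{equation}\label{AU}
\Delta_n(\rho)\le C(k)\ln^2(1/\rho)\,\frac{\delta^4}{n},\qquad \delta^4=\frac1n\sum_{j=1}^n\E\|X_j\|^4.
\end{equation}
Edgeworth corrections to \eqref{AU} were studied by Bobkov \cite{B20} and Ayvazyan \cite{Ay}.

The lower bounds known to us are of two kinds. Some are one-dimensional (see \cite{B20} and \cite[Sect.~16]{BCG}), and reach $\R^k$ only through half-spaces. The others concern equal weights and specially constructed laws \cite{Na,FK,Zh}. The closest of these is Zhilova's simplex example \cite[Theorem 1.4]{Zh}, which is treated with a test function having convex sublevel sets.

In this paper we determine how far \eqref{AU} can be improved for each individual law, up to a power of
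$$
\ell_k=1+\ln k.
$$
Let $\kappa_\nu(X)$ be the tensor of cumulants of $X$ of order $\nu$, and let $\|\cdot\|$ denote the Euclidean (Hilbert--Schmidt) norm. For an even integer $s\ge4$ we use the following condition.

\smallskip
\noindent$(M_s)$\quad $\E\|X\|^s<\infty$, and the moments of $X$ of order at most $s-2$ are those of $Z$.
\smallskip

\noindent Thus $(M_4)$ is exactly the assumption of \cite{AU}.

\begin{theorem}\label{t1}
Let $s\ge4$ be even. There are positive constants $a,c,C$, depending only on $s$, with the following property. Let $X_1,X_2,\dots$ be independent copies of a vector $X$ in $\R^k$ satisfying $(M_s)$. For $0<\rho\le1/2$ put
$$
M(\rho)=\sqrt{\ln(1/\rho)}\,\|\kappa_{s-1}(X)\|+\|\kappa_s(X)\|.
$$
Then
$$
c\,\ell_k^{-a}M(\rho)\le\liminf_{n\to\infty}n^{s/2-1}\Delta_n(\rho)\le\limsup_{n\to\infty}n^{s/2-1}\Delta_n(\rho)\le C\,M(\rho).
$$
The same inequalities hold for $\Delta_n^{\min}$, with $\|\kappa_s(X)\|$ in place of $M(\rho)$.
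\end{theorem}

A non-Gaussian standardized law with all moments finite satisfies $(M_s)$ with $M(\rho)>0$ for exactly one $s$. So Theorem \ref{t1} gives the typical error for every such law.

The main content of the theorem is the lower bound. It has a non-asymptotic form, valid for all weights and for summands with different laws. Put
$$
K_\nu(\theta)=\sum_{j=1}^n\theta_j^\nu\kappa_\nu(X_j),\qquad
\beta(\theta)=\sum_{j=1}^n\E\,\|\theta_jX_j\|^s\min\{1,\|\theta_jX_j\|\}.
$$

\begin{theorem}\label{t2}
Let $s\ge4$ be even, and let $X_1,\dots,X_n$ be independent vectors in $\R^k$, each satisfying $(M_s)$. Then for every $\theta\in S^{n-1}$
$$
\Delta(\theta)\ge c\,\ell_k^{-a}\min\big\{1,\|K_{s-1}(\theta)\|+\|K_s(\theta)\|\big\}-C\beta(\theta),
$$
where $a,c,C>0$ depend only on $s$.
\end{theorem}

Both lower bounds rest on a property of the Gaussian measure.

\begin{theorem}\label{t3}
For every $d\ge1$ there are $a,c>0$ such that, for every $k$ and every polynomial $p$ of degree at most $d$ on $\R^k$,
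$$
c\,\ell_k^{-a}\|p\|_{L^2(\Phi)}\le\sup_{B\in\mathfrak B}\Big|\int_Bp\,d\Phi\Big|\le\|p\|_{L^2(\Phi)}.
$$
\end{theorem}

In particular, every term of an Edgeworth expansion is almost as large on convex sets as it is in total variation. For $d=2$ an ellipsoid achieves this without the logarithm; compare the estimates for the difference of Gaussian measures in \cite{BU}. We do not know whether the logarithm is needed for $d\ge3$, and we have not optimized $a$.

The usual smaller classes of sets do not suffice. Let $H_d$ be the Hermite tensor of order $d$, and let $T$ be a symmetric tensor. Half-spaces detect the polynomial $\langle T,H_d\rangle$ only through $\max_{\|u\|=1}|T(u,\dots,u)|$. For the fourth cumulant of a vector of independent signs this maximum is $k^{-1/2}\|T\|$. For a random symmetric tensor it is of order $k^{-(d-1)/2}\|T\|$. Centered ellipsoids do not detect odd polynomials at all.

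Our sets are obtained from sublevel sets of convex functions, which are built by induction on the degree. At each step, a maximum over a grid computes a low-dimensional polynomial map of some of the variables. It then passes the value to a convex function of the remaining variables.

\section{Notation and auxiliary results}

{\it Notation.} A tensor of order $d$ is an element $T$ of $V_1\otimes\dots\otimes V_d$, where the $V_i$ are Euclidean spaces of dimension at most $N$. We regard $T$ as a multilinear form. The arguments $x_i\in V_i$ are independent standard normal vectors, and expectations and $L^2$ norms refer to them. If $y$ is a subfamily of the arguments, $T(y)$ is the tensor of lower order obtained by substituting $y$. In Lemmas \ref{l1}--\ref{l6}, the constants $C,C_0,C_1,\dots$ depend only on $d$.

For a nonempty proper subset $I\subset\{1,\dots,d\}$, the \emph{$I$-flattening} of $T$ is the matrix whose rows are indexed by the factors in $I$ and whose columns are indexed by the other factors. Its operator norm is denoted by $\|T\|_I$, so $\|T\|_I=\|T\|_{I^c}\le\|T\|$. For $r\ge1$ put
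$$
\|T\|_*=\max_I\|T\|_I,\qquad [T]_r=\max\{\|T\|,\sqrt r\,\|T\|_*\}.
$$

Let $\mathcal C(r,\Lambda)$ be the class of convex $C^1$ functions $f$ such that $\|\nabla f\|\le\Lambda$ and $\nabla f$ is $\Lambda r^{-1/2}$-Lipschitz. We always take $\Lambda\ge1$. For $f$ defined on $V_1\times\dots\times V_d$ put
$$
\hat f=\E\,f(x_1,\dots,x_d)\,x_1\otimes\dots\otimes x_d.
$$
Gaussian integration by parts and Bessel's inequality give
\begin{equation}\label{bessel}
\|\hat f-T\|\le\|\nabla_{x_d}f-T(x_1,\dots,x_{d-1})\|_{L^2},
\end{equation}
and the same holds with any other argument in the role of $x_d$.

We use three standard facts.

(F1) A $\Lambda$-Lipschitz function $\psi$ of a standard normal vector satisfies $P(\psi-\E\psi\ge u)\le e^{-u^2/(2\Lambda^2)}$ for $u\ge0$. For $m$ such functions, $\E\max_i(\psi_i-\E\psi_i)\le\Lambda\sqrt{2\ln m}$. See \cite{BLM}.

(F2) For $m_1\times m_2$ matrices $A_i$ and independent standard normal variables $g_i$,
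$$
\E\Big\|\sum g_iA_i\Big\|_{\rm op}\le\sqrt{2\ln(m_1+m_2)}\,\max\Big\{\Big\|\sum A_iA_i^{\top}\Big\|_{\rm op},\Big\|\sum A_i^{\top}A_i\Big\|_{\rm op}\Big\}^{1/2}.
$$
See \cite[Theorem 4.1.1]{Tr}.

(F3) Let $f$ be convex and $\Lambda$-Lipschitz, and let $\omega>0$. The Moreau envelope
$$
f^\omega(\xi)=\min_{\xi'}\big\{f(\xi')+\|\xi-\xi'\|^2/(2\omega)\big\}
$$
is convex and $C^1$, and its gradient is $\omega^{-1}$-Lipschitz. At the minimizer $\xi'$ one has $\nabla f^\omega(\xi)=(\xi-\xi')/\omega\in\partial f(\xi')$. See \cite{RW}.

\begin{lemma}\label{l1}
Let $y$ consist of at most $d-2$ of the arguments of $T$. Then
$$
\E\|T(y)\|^2=\|T\|^2,\qquad \E\|T(y)\|^4\le3^d\|T\|^4,\qquad \E\|T(y)\|_*\le C\ell_N^d\|T\|_*.
$$
\end{lemma}

\begin{proof}
Substitute the arguments one at a time. For a matrix $A$ and a standard normal vector $x$, we have $\E\|Ax\|^2=\|A\|^2$ and $\E\|Ax\|^4\le3\|A\|^4$. This gives the first two claims. By (F2),
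$$
\E\|T(x_i)\|_J\le C\sqrt{\ell_N}\,\max\{\|T\|_J,\|T\|_{J\cup\{i\}}\}.
$$
Summing over $J$ and iterating gives the third.
\end{proof}

The next lemma splits a tensor into pieces that have small norm in all flattenings and correspondingly small rank in one. Its key inequality \eqref{cross} was suggested by the weak monotonicity of quantum entropy \cite{LR}.

\begin{lemma}\label{l2}
Let $d\ge2$ and $[T]_r\le1$. Then $T$ is a sum of at most $C\ell_N$ tensors $S$ with the following property. For each $S$ there are $r'\ge r$ and a set $I$ with $1\le|I|\le d/2$ such that $[S]_{r'}\le C_0$ and the $I$-flattening of $S$ has rank at most $r'$.
\end{lemma}

\begin{proof}
\emph{One step.} Fix $\sigma>0$ and $I$, and let $\|T\|\le1$. Write the singular value decomposition of the $I$-flattening as $T=\sum_i\alpha_iA_i\otimes B_i$, and put
$$
R=\sum_i(\alpha_i-\sigma)_+A_i\otimes B_i.
$$
The $I$-flattening of $R$ has rank at most $\sigma^{-2}$. Also $\|R\|\le1$, $\|T-R\|\le1$ and $\|T-R\|_I\le\sigma$.

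Say that $J$ \emph{crosses} $I$ if the four sets $I\cap J$, $I\setminus J$, $J\setminus I$, $(I\cup J)^c$ are all nonempty. Each of $R$ and $T-R$ is the image of $T$ under a contraction acting on the factors in $I$. Each is also the image of $T$ under a contraction acting on the factors in $I^c$. Hence, if $J$ does not cross $I$, then $\|R\|_J$ and $\|T-R\|_J$ are at most $\|T\|_J$.

If $J$ crosses $I$, we claim that
\begin{equation}\label{cross}
\|R\|_J\le\sigma^{-1}\|T\|_{I\setminus J}\,\|T\|_{J\setminus I}.
\end{equation}
View $A_i$ as a matrix with rows $I\cap J$ and columns $I\setminus J$. View $B_i$ as a matrix with rows $J\setminus I$ and columns $(I\cup J)^c$. The $J$-flattening of $R$ is then
$$
\sum_ic_i\,(1\otimes\alpha_iB_i)(\alpha_iA_i\otimes1),\qquad c_i=(\alpha_i-\sigma)_+\alpha_i^{-2}\in[0,\sigma^{-1}].
$$
Writing this sum as a block row times a block column, we bound its operator norm by
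$$
\sigma^{-1}\Big\|\sum\alpha_i^2B_iB_i^{\top}\Big\|_{\rm op}^{1/2}\Big\|\sum\alpha_i^2A_i^{\top}A_i\Big\|_{\rm op}^{1/2}.
$$
Both $(A_i)$ and $(B_i)$ are orthonormal systems. So the two sums are the Gram matrices of the $(J\setminus I)$- and $(I\setminus J)$-flattenings of $T$. This proves \eqref{cross}.

\emph{A sweep.} List the sets $I$ with $1\le|I|\le d/2$ in order of nondecreasing size. For each of them in turn, replace the current tensor $T$ by $T-R$.

Suppose that, before the step for $I$, we have $\|T\|_J\le K\sigma$ for all $J$ already treated, where $K\ge1$. If such a $J$ crosses $I$, then $I\setminus J$ and $J\setminus I$ have fewer elements than $I$, so they too have been treated. By \eqref{cross}, after the step the bound holds with $K+K^2$ for all treated sets, including $I$. Therefore every sweep ends with $\|T\|_*\le C_1\sigma$, whatever tensor it starts from.

Likewise, one step turns a bound $\|T\|_*\le K\sigma$ into $\|R\|_*,\|T-R\|_*\le(K+K^2)\sigma$. So if a sweep starts with $\|T\|_*\le2C_1\sigma$, all the pieces it removes satisfy $\|R\|_*\le C_2\sigma$.

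\emph{Conclusion.} Perform sweeps with $\sigma=r_l^{-1/2}$, where $r_l=4^lr$ and $l=0,1,\dots$. Stop after the first $l$ with $r_l\ge N$. The pieces removed at level $l$ have the required property with $r'=r_l$. So does the final remainder, with $I=\{1\}$, because its rank there is at most $N$.
\end{proof}

The following lemma uses a random shift of a grid, as in dithered quantization.

\begin{lemma}\label{l3}
Let $b$ be a random vector in $\R^m$, let $\eta>0$, and let $0<\varepsilon\le1$. There is a translate $\Gamma$ of $\eta m^{-1/2}\mathbb Z^m$ such that the set
$$
\mathcal L=\{v\in\Gamma:\|v-b\|^2\le{\rm dist}(b,\Gamma)^2+\varepsilon\eta^2\}
$$
satisfies $\E\ln|\mathcal L|\le3\sqrt\varepsilon\,m$.
\end{lemma}

\begin{proof}
By scaling, take $\eta=\sqrt m$. Translate $\mathbb Z^m$ by an independent vector uniform on the unit cube. The difference $u$ between $b$ and its nearest grid point is then uniform on $[-\frac12,\frac12]^m$. For $t\ge1$,
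$$
\E|\mathcal L|\le e^{t\varepsilon m}\Big(\sum_{j\in\mathbb Z}\E e^{-t(j^2-2ju_1)}\Big)^m
\le e^{t\varepsilon m}\Big(1+\sum_{j\ge1}\frac{e^{-tj(j-1)}}{tj}\Big)^m\le e^{t\varepsilon m+2m/t}.
$$
Take $t=\varepsilon^{-1/2}$, apply Jensen's inequality, and fix a translate that does at least as well as the average.
\end{proof}

\begin{lemma}\label{l4}
Let $f\in\mathcal C(r,\Lambda)$ be a function of $x_1,\dots,x_d$, and let $0<\eta\le1$. There is $F\in\mathcal C(r,(2\Lambda/\eta)^{2d})$ with $\E F=0$ and
$$
\|\nabla_{x_d}F-\hat f(x_1,\dots,x_{d-1})\|_{L^2}\le\eta.
$$
\end{lemma}

\begin{proof}
Let $K=2\Lambda/\eta$. Put $t_i=K^{-1}$ for $i<d$ and $t_d=K^{-d}$. Up to an additive constant, define
$$
F(x)=(t_1\cdots t_d)^{-1}\,\E_{e,g}\,f\Big(\big(e_it_ix_i+\sqrt{1-t_i^2}\,g_i\big)_{i\le d}\Big).
$$
Here the $g_i$ are independent standard normal vectors, and $e$ is uniform on the sign vectors with $e_1\cdots e_d=1$. Clearly $F\in\mathcal C(r,K^{2d-1}\Lambda)$.

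Consider the Hermite component of $f$ of multidegree $(n_1,\dots,n_d)$. In passing to $F$, it is multiplied by $\prod t_i^{n_i-1}$ if all the $n_i$ have the same parity, and by $0$ otherwise. The component of multidegree $(1,\dots,1)$ is $\hat f(x_1,\dots,x_d)$, and it is unchanged. Every other component with $n_d\ge1$ is multiplied by at most $K^{-1}$. The $x_d$-gradients of distinct components are orthogonal, so the error is at most $\Lambda/K\le\eta$.
\end{proof}

Given $N$ and $0<\eta\le1$, call a quantity \emph{moderate} if it is at most $(2\ell_N/\eta)^C$. We shall prove the following statement for all $d\ge2$.

\smallskip
\noindent$(R_d)$\quad For all $N$, $r\ge1$ and $0<\eta\le1$, and every tensor $T$ of order $d$ with $[T]_r\le1$, there is $f\in\mathcal C(r,\Lambda)$ with $\Lambda$ moderate and $\|\hat f-T\|\le\eta$.
\smallskip

\noindent By Lemma \ref{l4}, $(R_d)$ also yields a function $F\in\mathcal C(r,\Lambda)$, with $\Lambda$ moderate, such that
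\begin{equation}\label{grad}
\E F=0,\qquad\|\nabla_{x_d}F-T(x_1,\dots,x_{d-1})\|_{L^2}\le\eta.
\end{equation}

\begin{lemma}\label{l5}
Let $d\ge3$, and assume $(R_2),\dots,(R_{d-1})$. Let $S$ be a tensor of order $d$ with $[S]_r\le1$. Suppose its $I$-flattening has rank $m\le r$, where $1\le|I|\le d/2$. Then the conclusion of $(R_d)$ holds for $S$.
\end{lemma}

\begin{proof}
Assume $S\ne0$. Let $y$ be the family of arguments in $I$. Let $x$ be one of the other arguments, and let $z$ be the remaining ones. There is at least one argument in $z$.

\emph{Step 1: a function that computes $S(y)$.} The singular value decomposition gives $S(y)=UQ(y)$, where $Q(y)\in\R^m$ is multilinear and $U$ is a linear isometry. As a tensor, $Q$ has order $|I|+1\le d-1$. Its norm and its flattening norms are among those of $S$, so $[Q]_r\le1$. Also $m\le N^d$, so $\ell_m\le d\ell_N$.

Let $w\in\R^m$ be a new standard normal argument. By \eqref{grad} there is $G(y,w)\in\mathcal C(r,\Lambda_1)$, with $\Lambda_1$ moderate, such that
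\begin{equation}\label{b}
b:=\nabla_wG(y,w)\quad\text{satisfies}\quad\|b\|\le\Lambda_1,\qquad\|b-Q(y)\|_{L^2}\le\eta.
\end{equation}

\emph{Step 2: functions of the other arguments.} Let $\mathcal K$ be the compact convex set of tensors $T$ in the arguments $(z,x)$ with $[T]_r\le D$. Let $\pi$ be the Euclidean projection onto $\mathcal K$. Lemma \ref{l1} gives $P(S(y)\notin\mathcal K)\le C\ell_N^d/D$. Since $0\in\mathcal K$, the Cauchy--Schwarz inequality and the fourth moment bound of Lemma \ref{l1} show that, for a moderate $D$,
\begin{equation}\label{dist}
\|{\rm dist}(S(y),\mathcal K)\|_{L^2}\le\eta.
\end{equation}

Tensors in $\mathcal K$ have order $d-|I|\in[2,d-1]$. Apply \eqref{grad} to $\pi(Uv)/D$ with accuracy $\eta/D$, and multiply by $D$. We obtain a moderate $\Lambda_2$ and, for each $v\in\R^m$, a function $F_v(z,x)\in\mathcal C(r,\Lambda_2)$ with
\begin{equation}\label{Fv}
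\E F_v=0,\qquad\|\nabla_xF_v-\pi(Uv)(z)\|_{L^2}\le\eta.
\end{equation}
No regularity in $v$ is needed.

\emph{Step 3: the grid.} Put $\varepsilon=(\eta/(4\Lambda_2))^8$. Take $\Gamma$ and $\mathcal L$ from Lemma \ref{l3}, applied to the vector $b$. Let $v_0\in\mathcal L$ be a point of $\Gamma$ nearest to $b$. Both $\mathcal L$ and $v_0$ depend only on $(y,w)$.

Every $v\in\mathcal L$ satisfies $\|v-b\|\le2\eta$. Hence $\mathcal L$ is contained in the nonrandom set
$$
\mathcal V=\{v\in\Gamma:\|v\|\le R\},\qquad R=\Lambda_1+2.
$$
Comparing volumes gives $|\mathcal V|\le(CR/\eta)^m$. Since $m\le r$, (F1) and Markov's inequality give a moderate $M$ such that
\begin{equation}\label{event}
\mathcal E=\Big\{\max_{v\in\mathcal V}|F_v(z,x)|\le M\sqrt r\Big\}\quad\text{satisfies}\quad 2\Lambda_2P(\mathcal E^c)^{1/2}\le\eta.
\end{equation}

\emph{Step 4: the maximum.} Choose a moderate $\mu$ with
$$
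\mu\ge\frac{4+\Lambda_1R^2+4M}{\varepsilon\eta^2},\qquad\mu^2\ge\frac{\Lambda_2}{\eta}.
$$
For $\xi=(y,w,z,x)$ define
$$
h_v(\xi)=\mu^2G\Big(y,w+\frac{\sqrt r}{\mu}v\Big)-\frac{\mu\sqrt r}2\|v\|^2+F_v(z,x),\qquad h=\max_{v\in\mathcal V}h_v.
$$
These functions are convex and $\Lambda_3$-Lipschitz, where $\Lambda_3=\mu^2\Lambda_1+\Lambda_2$. Since $G\in\mathcal C(r,\Lambda_1)$, Taylor's formula gives
\begin{equation}\label{taylor}
h_v(\xi)=\mu^2G(y,w)+\frac{\mu\sqrt r}2\big(\|b\|^2-\|v-b\|^2\big)+F_v(z,x)+e_v,
\end{equation}
where $0\le e_v\le\Lambda_1R^2\sqrt r/2$.

Let $\omega=\sqrt r/\Lambda_3^2$. By (F3), $h^\omega\in\mathcal C(r,\Lambda_3^2)$. Moreover, $\nabla h^\omega(\xi)\in\partial h(\xi')$ for a point $\xi'$ with $\|\xi-\xi'\|\le\sqrt r/\Lambda_3$. Thus $\nabla h^\omega(\xi)$ is a convex combination of the gradients $\nabla h_v(\xi')$, taken over those $v$ with $h_v(\xi')=h(\xi')$.

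Each such $v$ satisfies $h_v(\xi)\ge h_{v_0}(\xi)-2\sqrt r$. On $\mathcal E$, \eqref{taylor} and the choice of $\mu$ then give
$$
\|v-b\|^2-\|v_0-b\|^2\le(4+\Lambda_1R^2+4M)/\mu\le\varepsilon\eta^2,
$$
that is, $v\in\mathcal L$. Also, the values of $\nabla_xF_v$ at $\xi$ and at $\xi'$ differ by at most $\Lambda_2/\Lambda_3\le\eta$. Off $\mathcal E$ we simply use $\|\nabla_xF_v\|\le\Lambda_2$. With $\psi_v=\|\nabla_xF_v-\nabla_xF_{v_0}\|$, we obtain
\begin{equation}\label{point}
\|\nabla_xh^\omega-\nabla_xF_{v_0}\|\le\eta+\max_{v\in\mathcal L}\psi_v+2\Lambda_21_{\mathcal E^c}.
\end{equation}

\emph{Step 5: the error.} Fix $(y,w)$, and let $\E'$ denote expectation in $(z,x)$. Use \eqref{Fv} and the fact that $\pi$ is $1$-Lipschitz. For every $v\in\mathcal L$ they give
\begin{equation}\label{tau}
\big(\E'\|\nabla_xF_v-S(y,z)\|^2\big)^{1/2}\le\tau:=3\eta+\|b-Q(y)\|+{\rm dist}(S(y),\mathcal K).
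\end{equation}
In particular $\E'\psi_v\le2\tau$. By \eqref{b} and \eqref{dist}, $\|\tau\|_{L^2}\le5\eta$.

Put $W=\max_{v\in\mathcal L}(\psi_v-\E'\psi_v)$. Since $\psi_{v_0}=0$, we have $0\le W\le2\Lambda_2$. Each $\psi_v$ is a $2\Lambda_2r^{-1/2}$-Lipschitz function of $(z,x)$, and $\mathcal L$ does not depend on $(z,x)$. By (F1) and Lemma \ref{l3},
$$
\E W^2\le2\Lambda_2\E W\le4\Lambda_2^2r^{-1/2}\,\E\sqrt{2\ln|\mathcal L|}\le10\Lambda_2^2\varepsilon^{1/4}\le\eta^2.
$$
Now $\max_{\mathcal L}\psi_v\le2\tau+W$. Combining \eqref{event}, \eqref{point} and \eqref{tau} for $v_0$, we get
$$
\|\nabla_xh^\omega-S(y,z)\|_{L^2}\le18\eta.
$$
The average $f=\E_wh^\omega$ belongs to $\mathcal C(r,\Lambda_3^2)$ and satisfies the same estimate. So $\|\hat f-S\|\le18\eta$ by \eqref{bessel}. The constant $\Lambda_3^2$ is moderate, and it remains to replace $\eta$ by $\eta/18$.
\end{proof}

\begin{lemma}\label{l6}
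The statement $(R_d)$ holds for every $d\ge2$.
\end{lemma}

\begin{proof}
For $d=2$, take the singular value decomposition $T=\sum\alpha_iA_i\otimes B_i$ and put
$$
q(x_1,x_2)=\frac12\sum_i\alpha_i\big(\langle A_i,x_1\rangle+\langle B_i,x_2\rangle\big)^2.
$$
This function is convex and $\hat q=T$. Its gradient is $2r^{-1/2}$-Lipschitz, and $\E\|\nabla q\|^4\le48$.

Let $\Lambda=14/\eta$ and $f(\xi)=\inf_{\xi'}\{q(\xi')+\Lambda\|\xi-\xi'\|\}$. The Legendre transform of $f$ is that of $q$ restricted to the ball of radius $\Lambda$, so it is $(\sqrt r/2)$-strongly convex. Hence $f\in\mathcal C(r,\Lambda)$, and $\nabla f=\nabla q$ wherever $\|\nabla q\|\le\Lambda$. It follows that
$$
\|\hat f-T\|\le\|\nabla f-\nabla q\|_{L^2}\le2\sqrt{48}/\Lambda\le\eta.
$$

For $d\ge3$ we use induction. Decompose $T$ by Lemma \ref{l2}. Apply Lemma \ref{l5} to each piece divided by $C_0$, with its own $r'$ and with accuracy $\eta/(C_0C\ell_N)$. Multiply the resulting functions by $C_0$ and add them. Since $\mathcal C(r',\Lambda)\subset\mathcal C(r,\Lambda)$ for $r'\ge r$, the sum has the required properties.
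\end{proof}

The last lemma is a dimension-free form of the cumulant expansion of Barbour \cite{Ba}. We normalize the Hermite tensors by
$$
e^{\langle t,x\rangle-\|t\|^2/2}=\sum_\nu\langle t^{\otimes\nu},H_\nu(x)\rangle/\nu!.
$$
Then $\|\langle T,H_\nu\rangle\|_{L^2(\Phi)}=\sqrt{\nu!}\,\|T\|$ for symmetric $T$. We write $\|\cdot\|_{TV}$ for the total variation norm.

\begin{lemma}\label{l7}
Let $X_1,\dots,X_n$ be independent and satisfy $(M_s)$. Let $\theta\in\R^n$ satisfy $\tau:=1-\sum\theta_j^2\ge1/10$, and define $K_\nu=K_\nu(\theta)$ and $\beta=\beta(\theta)$ as before. Put
$$
\varkappa=\|K_{s-1}\|+\|K_s\|,\qquad p_\theta=\frac{\langle K_{s-1},H_{s-1}\rangle}{(s-1)!}+\frac{\langle K_s,H_s\rangle}{s!}.
$$
If $F$ is the law of $\sum\theta_jX_j+\sqrt\tau Z$, with $Z$ independent of the $X_j$, then
$$
\|F-(1+p_\theta)\Phi\|_{TV}\le C(\beta+\varkappa^2),
$$
where $C$ depends only on $s$.
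\end{lemma}

\begin{proof}
Let $\xi$ be a centered vector with finite moment of order $s$. The recursion between moments and cumulants says that
\begin{equation}\label{cum}
\E\langle\xi,\varphi(\xi)\rangle=\sum_{\nu=2}^s\frac{\langle\kappa_\nu(\xi),\E D^{\nu-1}\varphi(\xi)\rangle}{(\nu-1)!}
\end{equation}
for every polynomial map $\varphi:\R^k\to\R^k$ of degree at most $s-1$.

Now let $\varphi$ be smooth, with $\|D^{s-1}\varphi\|\le A$ and $\|D^s\varphi\|\le A$. Its Taylor remainder $\varphi_0$ after degree $s-1$ satisfies
$$
\|D^i\varphi_0(x)\|\le CA\|x\|^{s-1-i}\min\{1,\|x\|\},\qquad0\le i\le s-1.
$$
We also have $\|\kappa_\nu(\xi)\|\le C\E\|\xi\|^\nu$, and increasing functions of $\|\xi\|$ are positively correlated. Therefore \eqref{cum} holds for $\varphi$ with an error of at most $CA\,\E\|\xi\|^s\min\{1,\|\xi\|\}$.

Let $W_t=\sqrt t\sum\theta_jX_j+\sqrt{(1-t)(1-\tau)}\,Z$. Let $g$ be a smooth function whose derivatives of orders $1,\dots,s+1$ have norm at most $A$. Differentiate $\E g(W_t)$ in $t$. Apply the preceding formula conditionally, to each $\xi=\theta_jX_j$, with $\varphi(x)=t^{-1/2}\nabla g(\,\cdot+\sqrt t\,x)$. The terms with $\nu=2$ cancel the Gaussian term, and those with $3\le\nu\le s-2$ vanish. Thus
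\begin{equation}\label{path}
\frac d{dt}\E g(W_t)=\sum_{\nu=s-1}^s\frac{t^{\nu/2-1}}{2(\nu-1)!}\langle K_\nu,\E D^\nu g(W_t)\rangle+O(A\beta).
\end{equation}

Take $g(x)=\E h(x+\sqrt\tau Z)$, where $h$ is measurable and $|h|\le1$. Bessel's inequality gives $\|D^ig\|\le\tau^{-i/2}\sqrt{i!}$ for all $i$. Apply \eqref{path} also to the function $\langle K_\nu,D^\nu g\rangle$. This shows that $W_t$ may be replaced by $W_0$ on the right of \eqref{path}, at a cost of $O(\varkappa(\varkappa+\beta))$.

Since $\E D^\nu g(W_0)=\int hH_\nu\,d\Phi$, integration over $t\in[0,1]$ gives the bound $C(\beta+\varkappa^2+\varkappa\beta)$. This proves the lemma when $\varkappa\le1$. When $\varkappa>1$, the left side is at most $2+\varkappa\le3\varkappa^2$.
\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[of Theorem \ref{t3}]
The upper bound is the Cauchy--Schwarz inequality. For the lower bound, consider the seminorm
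$$
\mathcal N(p)=\sup_{B\in\mathfrak B}\Big|\int_Bp\,d\Phi\Big|.
$$
If $h$ is an average of indicators of convex sets, then $|\int hp\,d\Phi|\le\mathcal N(p)$.

For $0\le t\le1$ let $P_tp(x)=\E p(tx+\sqrt{1-t^2}Z)$. This operator is self-adjoint, and $P_t1_B$ is such an average. So $\mathcal N(P_tp)\le\mathcal N(p)$. Write $p=\sum p_j$ for the Hermite decomposition; then $P_tp=\sum t^jp_j$. Interpolating at $d+1$ values of $t$ gives $\mathcal N(p_j)\le C(d)\mathcal N(p)$.

It therefore suffices to treat $p=\langle T,H_d\rangle$ with $T$ symmetric and $\|T\|=1$. Degrees $0$ and $1$ are handled by $\R^k$ and by a half-space, so let $d\ge2$.

Since $[T]_1=1$, Lemma \ref{l6} with $r=1$ and $\eta=1/2$ gives a convex $\Lambda$-Lipschitz function $f$ on $(\R^k)^d$ such that
$$
\E\,f\cdot T(x_1,\dots,x_d)=\langle\hat f,T\rangle\ge\tfrac12,\qquad\Lambda\le(4\ell_k)^{C(d)}.
$$
For $e\in\{-1,1\}^d$ put $Y_e=d^{-1/2}\sum e_ix_i$. This is a standard normal vector in $\R^k$. The generating function of the Hermite tensors gives the polarization identity
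$$
2^{-d}\sum_ee_1\cdots e_d\,p(Y_e)=d!\,d^{-d/2}\,T(x_1,\dots,x_d).
$$
As $d!\ge d^{d/2}$, some $e$ satisfies $|\E fp(Y_e)|\ge1/2$.

Put $\phi(u)=\E\,1\{f\le\E f+u\}\,p(Y_e)$. We have $x_i=e_id^{-1/2}Y_e+\zeta_i$, where $(\zeta_i)$ is independent of $Y_e$. Given $(\zeta_i)$, the event $\{f\le\E f+u\}$ says that $Y_e$ lies in a convex set. Hence $|\phi(u)|\le\mathcal N(p)$. On the other hand, $\E p(Y_e)=0$, so (F1) and the Cauchy--Schwarz inequality give $|\phi(u)|\le\sqrt{d!}\,e^{-u^2/(4\Lambda^2)}$. Taking the geometric mean of the two bounds,
$$
\frac12\le\Big|\int_{\R}\phi(u)\,du\Big|\le\big(\mathcal N(p)\sqrt{d!}\big)^{1/2}\sqrt{8\pi}\,\Lambda.
$$
Thus $\mathcal N(p)\ge c(d)\Lambda^{-2}$, as required.
\end{proof}

\begin{proof}[of Theorem \ref{t2}]
Let $0<t\le1/2$, and let $F_t$ be the law of $\sqrt t\sum\theta_jX_j+\sqrt{1-t}\,Z$. Conditioning on $Z$ shows that $|F_t(B)-\Phi(B)|\le\Delta(\theta)$ for every $B\in\mathfrak B$. Put
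$$
\varkappa_t=t^{(s-1)/2}\|K_{s-1}(\theta)\|+t^{s/2}\|K_s(\theta)\|.
$$
We may assume $\varkappa_1>0$.

Apply Lemma \ref{l7} to the weights $\sqrt t\,\theta$, and Theorem \ref{t3} to the polynomial $p_{\sqrt t\theta}$. The two terms of this polynomial are orthogonal, so
$$
\Delta(\theta)\ge c_1\ell_k^{-a}\varkappa_t-C\varkappa_t^2-C\beta(\theta).
$$
Let $u=c_1\ell_k^{-a}/(2C)$; we may assume $u\le1$. By continuity, choose $t$ with $\varkappa_t=\min\{\varkappa_{1/2},u\}$. Then
$$
\Delta(\theta)\ge\tfrac12c_1\ell_k^{-a}\varkappa_t-C\beta(\theta),\qquad\varkappa_t\ge2^{-s/2}u\min\{1,\varkappa_1\}.
$$
This is the assertion, with $2a$ in place of $a$.
\end{proof}

\begin{proof}[of Theorem \ref{t1}]
Write $\kappa_\nu=\kappa_\nu(X)$ and $\epsilon_n=n^{1-s/2}$. Let $\Theta$ have law $\lambda_{n-1}$. The symbols $O_P$ and $o_P$ refer to $\Theta$ as $n\to\infty$, with $k$, $s$ and the law of $X$ fixed.

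Represent $\Theta$ as a normalized Gaussian vector. The central limit theorem and the law of large numbers give, in distribution,
\begin{equation}\label{lim}
\epsilon_n^{-1}\big(\|K_{s-1}(\Theta)\|+\|K_s(\Theta)\|\big)\to\sqrt{(2s-3)!!}\,|g|\,\|\kappa_{s-1}\|+(s-1)!!\,\|\kappa_s\|,
\end{equation}
where $g$ is a standard normal variable. For $\rho\le1/2$, the $(1-\rho)$-quantile of this limit is comparable to $M(\rho)$, with constants depending only on $s$. By dominated convergence,
\begin{equation}\label{beta}
\beta(\theta)=o\Big(\sum\theta_j^s\Big)\quad\text{as }\max_j|\theta_j|\to0.
\end{equation}
In particular $\beta(\Theta)=o_P(\epsilon_n)$.

\emph{Lower bounds.} The bound for $\Delta_n(\rho)$ follows from Theorem \ref{t2}, \eqref{lim} and \eqref{beta}.

For $\Delta_n^{\min}$ we may assume $\kappa_s\ne0$. It suffices to consider sequences of weight vectors along which $\Delta(\theta)\to0$. For these, $\max|\theta_j|\to0$. Indeed, otherwise a nonzero multiple of $X$ would be an independent summand of a normal vector. Cram\'er's theorem would then make $X$ normal, contrary to $\kappa_s\ne0$. Theorem \ref{t2} and \eqref{beta} now give
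$$
\Delta(\theta)\ge\big(c\,\ell_k^{-a}\|\kappa_s\|-o(1)\big)\sum\theta_j^s,
$$
and $\sum\theta_j^s\ge\epsilon_n$ by H\"older's inequality.

\emph{Upper bounds.} We show that
\begin{equation}\label{up}
\Delta(\Theta)\le2\big(\|K_{s-1}(\Theta)\|+\|K_s(\Theta)\|\big)+o_P(\epsilon_n).
\end{equation}
Together with \eqref{lim}, this gives the bound for $\Delta_n(\rho)$. It also gives the bound for $\Delta_n^{\min}$, because $|g|$ is arbitrarily small with positive probability.

The proof of \eqref{up} combines the classical method of compositions with the Fourier estimate of \cite{KS}. Let $\Phi_v$ be the centered normal law whose covariance matrix is $v$ times the identity. Split the indices into $q=(k+2)s$ groups of nearly equal size. Let $F_i$ be the law of the weighted sum over the $i$th group, and let $v_i$ be the sum of its squared weights. With probability tending to one, every $v_i$ lies in $[1/(2q),2/q]$, and we work on this event.

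With $D_i=F_i-\Phi_{v_i}$, the law $F$ of the whole sum satisfies
\begin{equation}\label{comp}
F-\Phi=\sum_{\emptyset\ne A\subset\{1,\dots,q\}}\ \prod_{i\in A}D_i*\prod_{i\notin A}\Phi_{v_i},
\end{equation}
where all products are convolutions.

By Lemma \ref{l7}, the terms with $|A|=1$ add up to $p_\Theta\Phi$, with an error $o_P(\epsilon_n)$ in total variation. After a dilation, the same lemma gives $\|D_i*\Phi_{1/(4q)}\|_{TV}=O_P(\epsilon_n)$. Each term with $2\le|A|<q$ contains two such factors, so it is $O_P(\epsilon_n^2)$.

It remains to treat the term with $|A|=q$, which we smooth. Put $v=n^{-2s}$ and $\gamma=1/(4k+12)$. For $\|t\|\le n^\gamma$, Taylor's formula bounds the Fourier transform of $D_i$ by $C\|t\|^3\,\E\|X\|^3\sum|\Theta_j|^3$. The integral of this bound over the ball $\|t\|\le n^\gamma$ is $O_P(n^{-1/4})$.

For larger $t$, let $\varphi$ be the characteristic function of $X$. Lemma 3.5 of \cite{KS}, applied to $\langle X,t/\|t\|\rangle$, states that
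$$
\E|\varphi(\Theta_jt)|^2\le1-c\min\{\|t\|^2/n,\,1/\E\|X\|^4\}.
$$
The inequality of Carlen, Lieb and Loss \cite{CLL} states that $\E\prod f_j(\Theta_j)\le\prod(\E f_j(\Theta_j)^2)^{1/2}$ for $f_j\ge0$. So for $\|t\|>n^\gamma$, the Fourier transform of $F_i$ has expected modulus at most $\exp(-c'n^{2\gamma})$, where $c'>0$ does not depend on $n$ or $t$. The Fourier transform of $\Phi_{v_i}$ obeys the same bound.

By Fourier inversion, the density of $D_i*\Phi_v$ is therefore uniformly $O_P(n^{-1/4})$. Integrate this over the ball of radius $n^{1/(4k+8)}$, and use Chebyshev's inequality outside it. This gives $\|D_i*\Phi_v\|_{TV}=O_P(n^{-1/(2k+4)})$. Hence
$$
\|D_1*\dots*D_q*\Phi_{qv}\|_{TV}=O_P(n^{-s/2})=o_P(\epsilon_n).
$$

Convolving \eqref{comp} with $\Phi_{qv}$, we conclude that
$$
\|(F-\Phi)*\Phi_{qv}\|_{TV}\le\|p_\Theta\|_{L^2(\Phi)}+o_P(\epsilon_n).
$$
The smoothing inequality for convex sets \cite[Corollary 11.5 and Theorem 3.1]{BR} gives
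$$
\Delta(\Theta)\le2\|(F-\Phi)*\Phi_{qv}\|_{TV}+C(k)\sqrt{qv}.
$$
Since $\|p_\Theta\|_{L^2(\Phi)}\le\|K_{s-1}(\Theta)\|+\|K_s(\Theta)\|$, this proves \eqref{up}.
\end{proof}

\end{document}
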